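# Second-Order Cone Formulations of 0/1 Polytopes: An Exponential Separation from Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second-order cone can be approximated by linear programs whose size grows only logarithmically with the accuracy [Ben-Tal and Nemirovski, 2001]. Braun et al. [2012] asked whether a small second-order cone program that projects exactly onto a polytope can always be replaced by an exact linear program of comparable size. The hope was that an approximation finer than the encoding length of the vertices could be made exact.

We show that this fails even for 0/1 polytopes. For every large $n$ there is a 0/1 polytope that is the projection of a system of $n^{O(1)}$ three-dimensional second-order cone constraints with real coefficients, while each of its linear extended formulations, with arbitrary real coefficients, has at least $2^{n/4}$ inequalities. The same polytope has $(1+\varepsilon)$-approximate linear extended formulations of size $n^{O(1)}\log(2/\varepsilon)$ for all $0<\varepsilon\le1$.

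## 1 Introduction

### 1.1 Context

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$. An *SOCP extended formulation* of size $r$ writes a convex set as an affine image of an affine slice of $(\mathbb S^2_+)^r$. Here $\mathbb S^2_+$ is the cone of positive semidefinite $2\times2$ matrices, which is isomorphic to the three-dimensional second-order cone. Both models allow real coefficients.

The two models are almost equivalent for approximation, because each cone can be replaced by $O(\log(1/\varepsilon))$ linear inequalities [Ben-Tal and Nemirovski, 2001]. Braun et al. [2012] used this to turn polyhedral inapproximability into lower bounds for a class of SOCPs. Their Question 19 asks whether the equivalence extends to exact formulations of polytopes, by approximating below the encoding length of the vertices. The natural test case is that of 0/1 polytopes, whose vertices have the shortest possible encoding.

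### 1.2 Previous Work

Yannakakis [1991] identified extension complexity with the nonnegative rank of the slack matrix, and Gouveia et al. [2013] extended this to other cones. Strong lower bounds are known for the cut and TSP polytopes [Fiorini et al., 2015] and for the matching polytope [Rothvoß, 2017]. For semidefinite formulations, see Fawzi and Parrilo [2013] and Lee et al. [2015]. The linear bounds just cited survive a small shift of the slack matrix, so they cannot separate linear programs from SOCPs.

Some small spectrahedra are hard to approximate by linear programs [Braun et al., 2012], but this does not separate the two models on a polytope. For polytopes, the largest published gap between linear and semidefinite extension complexity that we know of is polynomial [Fawzi et al., 2016].

Rothvoß [2013] showed that linear formulations of 0/1 polytopes can be rounded to arbitrarily accurate rational approximations. Exact nonnegative factorizations, however, can depend on the field [Chistikov et al., 2017; Shitov, 2016]. Our lower bound also exploits the field of coefficients. We credit further techniques where we use them.

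### 1.3 Contribution

**Theorem 1.** *For every sufficiently large $n$ there is a 0/1 polytope $P_n$, in a space of dimension $n^{O(1)}$, that has an SOCP extended formulation of size $n^{O(1)}$ and satisfies $\operatorname{xc}(P_n)\ge2^{n/4}$.*

Thus 0/1 polytopes with semidefinite formulations of size $s$ can require linear formulations of size $2^{s^{\Omega(1)}}$, and blocks of order two suffice for this. The gap disappears once an exponentially small error is allowed.

**Corollary 2.** *Translate $P_n$ so that its centroid is the origin. For every $0<\varepsilon\le1$ there is a polytope $Q$ with $P_n\subseteq Q\subseteq(1+\varepsilon)P_n$ and $\operatorname{xc}(Q)\le n^{O(1)}\log(2/\varepsilon)$.*

The idea is as follows. For each $n$-bit integer $N$, certain faces of $P_n$ satisfy rational linear equations that are easy to certify with the help of $2^{1/N}$. A single small SOCP can compute these roots for all $N$ from the bits of $N$. A small linear formulation can be moved to a number field of bounded degree, and such a field is ramified enough for only a few primes $N$. For the other primes, every certificate has exponential size.

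The construction involves probabilistic choices, and we make no attempt to optimize the polynomials.

### 1.4 Outline

Section 2 proves the arithmetic lemma behind the lower bound, and Section 3 connects it to matrix factorizations. Section 4 encodes the resulting matrix by rational subspaces. Section 5 turns these subspaces into a 0/1 polytope with an SOCP formulation. Section 6 proves the main results, and Section 7 lists open questions.

Throughout, $n$ is large and $\mathcal N=\{2^{n-1},\dots,2^n-1\}$. A quantity is *polynomial* if it is $n^{O(1)}$, and *moderate* if its absolute value is at most $2^{n^{O(1)}}$. A formulation is *small* if its size is polynomial. Norms without a subscript are Euclidean.

## 2 Low-Rank Solutions Need Roots of Two

Fix $N\in\mathcal N$ and let $I_N=\{0\}\times\{0,\dots,N-1\}^n$, with coordinates numbered $0,\dots,n$. A pair $a,b\in I_N$ determines a system in the unknowns $E_0,\dots,E_n$:

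$$E_0=1,\qquad E_k=2^\gamma E_l\quad\text{whenever }k\ne l,\ \gamma\in\{0,1\},\ a_k+b_k=a_l+b_l+\gamma N.\tag{1}$$

A *solution of rank $r$* over a field $F$ consists of matrices $E_0,\dots,E_n\in F^{I_N\times I_N}$, each of rank at most $r$, whose $(a,b)$ entries satisfy (1) for all $a,b$. If $\beta^N=2$, then $E_k=\beta^{a_k+b_k}$ is a solution of rank one.

**Lemma 3.** *Let $F$ be a number field with a valuation $v$ such that $v(F^*)=\mathbb Z$ and $e=v(2)$ is coprime to $N$. If (1) has a solution of rank $r$ over $F$, then $r\ge2^{n/3}/(2(n+1))$.*

We need a non-archimedean analogue of the scaling theorem of Forster [2002]. Its proof uses lattice modifications in the manner of Langton [1975].

**Lemma 4.** *Let $X$ be a finite nonempty multiset of nonzero vectors over a discretely valued field, spanning a space of dimension at most $R$. The vectors can be multiplied by scalars, not all zero, so that the following holds. Every linear functional that does not vanish on all scaled vectors attains its least valuation on at least $|X|/R$ of them.*

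*Proof.* Let $O$ be the valuation ring and $\pi$ a uniformizer, with $v(\pi)=1$. Choose a nonzero subspace $W$ maximizing $|X\cap W|/\dim W$. Put $X'=X\cap W$ and $\varrho=\dim W$. Then $|X'|/\varrho\ge|X|/R$, and a subspace of dimension $j$ contains at most $j|X'|/\varrho$ members of $X'$.

For a full $O$-lattice $\Lambda\subset W$, let $\nu_\Lambda(x)=\max\{j:x\in\pi^j\Lambda\}$. Taking determinants in a fixed basis of $W$, set

$$\Psi(\Lambda)=\frac1{|X'|}\sum_{x\in X'}\nu_\Lambda(x)+\frac{v(\det\Lambda)}{\varrho}.$$

Sort $X'$ by decreasing $\nu_\Lambda$ and select a basis $x_1,\dots,x_\varrho$ greedily. At most $(j-1)|X'|/\varrho$ vectors precede $x_j$. Hence the average of $\nu_\Lambda$ over $X'$ is at most its average over this basis, and $\Psi(\Lambda)\le v(\det(x_1,\dots,x_\varrho))/\varrho$. So $\Psi$ is bounded above. Its values lie in a discrete set, so it has a maximizer $\Lambda$.

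Scale the members of $X'$ to have $\nu_\Lambda=0$, and scale the other vectors to zero. Normalize a given functional $c$ so that $c(\Lambda)=O$, and let $\Lambda'=\{x\in\Lambda:c(x)\in\pi O\}$. If $c$ takes unit values on exactly $u$ scaled vectors, then $0\ge\Psi(\Lambda')-\Psi(\Lambda)=1/\varrho-u/|X'|$. ∎

*Proof of Lemma 3.* Extend $v$ to $F(\beta)$, where $\beta^N=2$, so that $v(\beta)=e/N$. The matrices $h_k(a,b)=E_k(a,b)\beta^{-a_k-b_k}$ have rank at most $r$. They satisfy $h_0=1$ and

$$h_k(a,b)=h_l(a,b)\quad\text{whenever }a_k+b_k\equiv a_l+b_l\pmod N.\tag{2}$$

Apply Lemma 4 to the rows of $(h_0|\cdots|h_n)$ to obtain scalars $\lambda(a)$. For each $b$, choose $\lambda'(b)$ so that the least valuation of $\lambda(a)\lambda'(b)h_k(a,b)$, over all $a$ and $k$, is zero. Reduce these scaled matrices to the residue field. The resulting matrices $\bar h_k$ have rank at most $r$ and satisfy (2). For uniform $a,b$,

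$$\Pr[\bar h_k(a,b)\neq0\text{ for some }k]\ge\frac1{(n+1)r}.\tag{3}$$

If $\bar h_k(a,b)\ne0$, then, since $v(E_k(a,b))$ is an integer,

$$v(\lambda(a))-a_ke/N\equiv b_ke/N-v(\lambda'(b))\pmod{\mathbb Z}.$$

Rows of $\bar h_k$ with different left-hand sides therefore have disjoint supports. So the left-hand side takes at most $r$ values modulo $\mathbb Z$ on the nonzero rows.

Call $a$ *ambiguous* if its row is nonzero in two matrices $\bar h_k$ and $\bar h_l$. Then $(a_k-a_l)e/N$ lies in a set of at most $r^2$ classes that depends only on $k,l$. Since $e$ is coprime to $N$, at most a fraction $(n+1)^2r^2/N$ of the rows are ambiguous. Replace these rows by zero in all the matrices.

By (2), $\bar h_k(a,b)$ now vanishes whenever $a_k-a_l\equiv b_l-b_k$ for some $l\ne k$. Reindex its rows by $x=(a_k-a_l)_{l\ne k}$ and its columns by $y=(b_l-b_k)_{l\ne k}$. Both maps are bijections onto $(\mathbb Z/N)^n$.

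Let $(x^S,y^S)$ arise from $(x,y)$ by exchanging the coordinates in a set $S$. For $S\ne S'$, the vectors $x^S$ and $y^{S'}$ agree in some coordinate. Hence the $2^n\times2^n$ matrix $(\bar h_k(x^S,y^{S'}))_{S,S'}$ is diagonal, and it has at most $r$ nonzero entries. Averaging over $x,y$ gives $\Pr[\bar h_k\ne0]\le r2^{-n}$. With (3) we obtain

$$\frac1{(n+1)r}\le\frac{(n+1)^2r^2}{N}+\frac{(n+1)r}{2^n}\le\frac{3(n+1)^2r^2}{2^n}.\qquad∎$$

## 3 From Factorizations to Solutions

### 3.1 The Matrix

Consider the following equations:

- the *trivial* equations $E_k-E_k=0$;
- the equation $E_0=1$;
- the *conditional* equations $E_k-E_l=0$ and $E_k-E_l-E_l=0$, for $k\ne l$.

A conditional equation is *active* for $(a,b)$ if it occurs in (1). The others are always active. Add the negative of each equation as a separate equation, active under the same condition. Write $c_\rho\in\{0,\pm1\}$ for the right-hand side of equation $\rho$.

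Take $D=n^4$ *copies* of each equation. A copy has one *port* for each term $\pm E_k$ on its left-hand side, and this port has *class* $(k,\pm)$. Order the ports in each class. Two ports are *opposite* if their classes are $(k,+)$ and $(k,-)$ for some $k$.

Introduce a Boolean variable $o_j$ for each copy $j$, and a Boolean variable $z_{uv}$ for each ordered pair of opposite ports. Let $T$ be the set of all these variables, and write $z\in\{0,1\}^T$ for an assignment. Define $\operatorname{Sol}(a,b)\subseteq\{0,1\}^T$ by the following constraints. Here $v^-$ is the predecessor of $v$, and a term with no predecessor is zero.

- **(C1)** $z_{uv}-z_{uv^-}=z_{vu}-z_{vu^-}$ for opposite ports $u,v$.
- **(C2)** $z_{uv}=o_j$ if $u$ belongs to copy $j$ and $v$ is the last port opposite to $u$.
- **(C3)** $o_j=0$ if $j$ is a copy of an inactive equation.

Let $M(z)=\sum_jc_{\rho(j)}o_j$, where $\rho(j)$ is the equation of copy $j$.

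Put $t=|T|$, $w=t^6$ and $d=n^2$. Note that $t$ is polynomial and $t\ge n^8$. For $i\in[w]^T$ and $\phi\in\{0,1\}^{T\times[w]}$, let $\phi|_i=(\phi(x,i_x))_{x\in T}$. Our matrix has rows $(a,i)$, columns $(b,\phi)$ and entries $M(\phi|_i)$. A row and a column are *compatible* if $\phi|_i\in\operatorname{Sol}(a,b)$.

**Proposition 5.** *Let $F$ have characteristic zero and let $r\le2^n$. Suppose that*

$$M(\phi|_i)=\sum_{q=1}^ru_q(a,i)\,v_q(b,\phi)$$

*over $F$, and that every summand vanishes on all compatible pairs. Then (1) has a solution of rank $r$ over $F$.*

### 3.2 Reducing the Degree

**Lemma 6.** *Under the assumptions of Proposition 5, there are $i\in[w]^T$ and polynomials $f_{q,b}\colon\{0,1\}^T\to F$ of degree at most $d$ such that, for all $a,b$:*

1. *$M=\sum_qu_q(a,i)f_{q,b}$.*
2. *If $u_q(a,i)\ne0$, there is $S\subseteq T$ with $|S|\le d$ such that $f_{q,b}(z)=0$ whenever $z$ agrees on $S$ with a point of $\operatorname{Sol}(a,b)$.*

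The first half of the proof follows the lifting arguments of Garg et al. [2018] and Lovett et al. [2022]. The second half is a dimension count in the style of Smolensky [1987], related to the lifting theorem of Pitassi and Robere [2018].

*Proof.* For each $q,a$, decompose $\{i:u_q(a,i)\ne0\}$ as follows. While the remaining set has density at least $w^{-d/2}$ in $[w]^T$, choose a maximal $S\subseteq T$ on which at least a fraction $w^{-|S|/2}$ of its elements take a common value. Remove these elements as one *part*.

A part has density between $w^{-d/2-|S|/2}$ and $w^{-|S|}$, so $|S|\le d$. By maximality, any assignment to a further set $S'$ of coordinates has probability at most $w^{-|S'|/2}$ within the part. There are at most $(w+1)^t$ parts. The leftovers for all $q,a$ together have density at most $2^{n^2+n}w^{-d/2}$.

Fix a part and $z\in\{0,1\}^{T\setminus S}$. For uniform $\phi$, count the $i$ in the part for which $\phi|_i$ equals $z$ outside $S$. Janson's inequality [Janson et al., 2000] bounds the probability that the count is zero by $\exp(-\mu^2/(2\bar\Delta))$. Here $\mu$ is the expected count. The quantity $\bar\Delta$ sums the joint probabilities over ordered pairs $i,i'$ that agree somewhere outside $S$, including $i=i'$.

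If $J$ is the number of agreements outside $S$ of two independent uniform elements of the part, then

$$\bar\Delta/\mu^2\le2\,\mathbb E[2^J-1]\le2\big((1+w^{-1/2})^t-1\big)\le4/t^2.$$

Let $\mathcal G$ be the set of $\phi$ for which every part attains every $z$. Its complement has density at most $2^{n^2+n}(2w+2)^te^{-t^2/8}<2^{-t}$.

Suppose that $\phi\in\mathcal G$, that $i$ lies in a part for $(q,a)$ with set $S$, and that $\phi|_i$ agrees on $S$ with a point of $\operatorname{Sol}(a,b)$. Then some $i'$ in the same part has $\phi|_{i'}\in\operatorname{Sol}(a,b)$, and hence

$$v_q(b,\phi)=0.\tag{4}$$

Let $V_j$ be the span of the functions $\prod_{x\in S}(-1)^{\phi(x,\iota_x)}$ on $\mathcal G$, for $|S|\le j$ and $\iota\in[w]^S$. These functions are linearly independent, because a nonzero multilinear polynomial of degree at most $t$ is nonzero on at least a fraction $2^{-t}$ of the cube. Write $\chi(z)=(-1)^{\sum_xz_x}$. The $w^t$ functions $\chi(\phi|_i)$ are then independent modulo $V_{t-1}$.

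The space $U_b=\sum_qv_q(b,\cdot)V_{t-d-1}$ has dimension at most $r\sum_{j>d}\binom tjw^{t-j}\le rw^{t-d/2}$. At most this many $i$ satisfy $\chi(\phi|_i)\in U_b+V_{t-1}$. Since $2^{n^2+n+1}w^{-d/2}<1$, we can fix an $i$ that lies in no leftover and has $\chi(\phi|_i)\notin U_b+V_{t-1}$ for every $b$.

Choose $\lambda_b\colon\mathcal G\to F$ orthogonal to $U_b+V_{t-1}$ with $\sum_\phi\lambda_b(\phi)\chi(\phi|_i)=1$, and put

$$f_{q,b}(z)=2^t\chi(z)\sum_{\phi\in\mathcal G:\ \phi|_i=z}\lambda_b(\phi)v_q(b,\phi).$$

Fourier inversion gives $\sum_{\phi|_i=z}\lambda_b(\phi)=2^{-t}\chi(z)$, which proves the first assertion. The second follows from (4). Finally, the sum in the definition of $f_{q,b}$ is orthogonal to all characters of degree below $t-d$. Its product with $\chi$ therefore has degree at most $d$. ∎

### 3.3 Reading Off a Solution

*Proof of Proposition 5.* We symmetrize the identity of Lemma 6 over random matchings and then differentiate it.

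A *configuration* switches some copies on and chooses a partial matching between opposite ports of these copies. The *state* of a port is "off", "exposed" (on but unmatched), or the name of its partner.

A configuration defines an assignment: $o_j=1$ if $j$ is on, and $z_{uv}=1$ if $u$ has a partner not later than $v$. Each variable is determined by the state of one port. Constraint (C1) always holds, and (C2) holds if no port is exposed.

*Averages.* Switch on $s_\rho$ uniformly random copies of each equation $\rho$. The number $n_{k,\pm}$ of ports of class $(k,\pm)$ that are on is a linear function of $s$. For each $k$, choose a uniformly random matching of size $\mu_k$ between these ports. Put $\delta_{k,\pm}=n_{k,\pm}-\mu_k$.

Consider a consistent specification of the states of at most $3d$ ports. Suppose that, for each $k$, it prescribes $j_k$ edges and $j_k^\pm$ exposed ports of class $(k,\pm)$. When all $n_{k,\pm}\ge3d$, its probability is a polynomial in $s$ of degree at most $6d$ times

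$$\prod_k\frac{(\mu_k)_{j_k}(\delta_{k,+})_{j_k^+}(\delta_{k,-})_{j_k^-}}{(n_{k,+})_{j_k+j_k^+}(n_{k,-})_{j_k+j_k^-}},\tag{5}$$

where $(x)_j$ is the falling factorial. Hence any linear combination $f$ of indicators of such specifications has an average $\langle f\rangle$ that is a rational function of $(s,\mu)$. We use the following principle.

> (★) Let $\mathcal A$ be a set of equations containing the trivial ones. If $f$ vanishes on all configurations that use only equations in $\mathcal A$, then $\langle f\rangle$ vanishes identically on the subspace $\{s_\rho=0\text{ for }\rho\notin\mathcal A\}$.

Indeed, clearing denominators leaves a polynomial of degree $O(nd)=o(D)$. It vanishes on the integer box in this subspace where the trivial $s_\rho$ lie in $[D/2,D]$ and the other parameters lie in $[0,D/2]$.

We take all differentials at the base point where $s_\rho=D$ for trivial $\rho$, the other $s_\rho$ are zero, and $\mu_k=2D$. There all $\delta_c$ vanish and no denominator does. By (5), a specification with exposed ports in two different classes contributes zero to the differential.

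For a set $\Pi$ of ports, let $I^\Pi$ indicate that some port of $\Pi$ is exposed, and let $I_c^\Pi$ indicate that some port of $\Pi$ in class $c$ is exposed. If $\deg f\le d$ and $|\Pi|\le2d$, then (5) gives

$$\mathrm d\langle fI_c^\Pi\rangle=\Phi_c^\Pi(f)\,\mathrm d\delta_c$$

for some $\Phi_c^\Pi(f)\in F$.

*Independence of $\Pi$.* Say that $\Pi$ *guards* $f$ if $f=fI^\Pi$ on all configurations that use only trivial equations. Suppose that $\Pi$ guards $f$ and $\Pi\subseteq\Pi'$ with $|\Pi'|\le2d$. On these configurations,

$$f\,(I_c^{\Pi'}-I_c^\Pi)=f\,(I_c^{\Pi'}-I_c^\Pi)\,I^\Pi.$$

The right-hand side is nonzero only if $\Pi'$ has exposed ports in two classes. By (★), differentiating in the appropriate $\mu_k$ gives $\Phi_c^{\Pi'}(f)=\Phi_c^\Pi(f)$.

Comparing two guards with their union, we see that all guards of size at most $d$ give the same value $\Phi_c(f)$. If there is no such guard, put $\Phi_c(f)=0$. With $i$ and $f_{q,b}$ from Lemma 6, define

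$$E_c(a,b)=\sum_qu_q(a,i)\,\Phi_c(f_{q,b}).$$

Each matrix $E_c$ has rank at most $r$.

*The equations.* Fix $a,b$ and $q$ with $u_q(a,i)\ne0$. Let $\Pi$ be a set of at most $d$ ports determining the variables in the set $S$ of Lemma 6. Consider a configuration that uses only active equations and has no exposed port in $\Pi$.

Keep only the edges at $\Pi$ and the at most $2d$ copies they touch. Switch on further copies, avoiding those that meet $\Pi$, until each equation is used as often as its negative. Now $n_{k,+}=n_{k,-}$ for all $k$, so the retained edges extend to a perfect matching. This gives a point of $\operatorname{Sol}(a,b)$ with the same values on $S$.

Hence $f_{q,b}=f_{q,b}I^\Pi$ on all configurations that use only active equations. In particular, $\Pi$ guards $f_{q,b}$. Moreover, $I^\Pi-\sum_cI_c^\Pi$ is nonzero only if $\Pi$ has exposed ports in two classes. By (★),

$$\mathrm d\langle f_{q,b}\rangle=\sum_c\Phi_c(f_{q,b})\,\mathrm d\delta_c$$

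on the subspace where the inactive $s_\rho$ vanish. Multiplying by $u_q(a,i)$ and summing over $q$ gives, on this subspace,

$$\sum_\rho c_\rho\,\mathrm ds_\rho=\sum_k\big(E_{k,+}(a,b)\,\mathrm d\delta_{k,+}+E_{k,-}(a,b)\,\mathrm d\delta_{k,-}\big).$$

The coefficient of $\mathrm d\mu_k$ shows that $E_{k,-}=-E_{k,+}$. The coefficient of $\mathrm ds_\rho$ then shows that $E_k:=E_{k,+}$ satisfies each active equation $\rho$. ∎

## 4 A Monotone Family of Rational Subspaces

### 4.1 The Subspaces

The rank-one solution of (1) yields a structure similar to a monotone span program [Karchmer and Wigderson, 1993]. Let $m=tw$, and let $p_i\in\{0,1\}^m$ be the incidence vector of $\{(x,i_x):x\in T\}$. Since $M$ is linear, there are integer vectors $\ell_\phi$ with $M(\phi|_i)=\langle p_i,\ell_\phi\rangle$.

In this subsection we allow all $a\in\{0\}\times\{0,\dots,2^n-1\}^n$. The conditional equation $E_k=2^\gamma E_l$ is active exactly when the $(n+2)$-bit numbers

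$$\sigma=a_k-a_l+2^n\qquad\text{and}\qquad\sigma'=b_l-b_k+\gamma N+2^n$$

are equal. We define a set $\mathcal K_0$ of polynomially many *labels*, with subsets $\Gamma(a,i)$ and $\Delta_N(b,\phi)$. There are two kinds of labels.

- A constraint (C1) or (C2), together with an index in $[w]$ for each of its at most four variables. This label is in $\Gamma(a,i)$ if $i$ has these indices. It is in $\Delta_N(b,\phi)$ if the values of $\phi$ at these indices violate the constraint.
- A tuple $(j,\iota,h,\epsilon)$, where $j$ is a copy of a conditional equation or its negative, $\iota\in[w]$, $h$ is a bit position and $\epsilon\in\{0,1\}$. This label is in $\Gamma(a,i)$ if $i_{o_j}=\iota$ and $\sigma_h=\epsilon$. It is in $\Delta_N(b,\phi)$ if $\phi(o_j,\iota)=1$ and $\sigma'_h\ne\epsilon$.

A row and a column are compatible exactly when their label sets are disjoint.

**Lemma 7.** *There are integers $0\le e_\kappa(a)<2^{n+2}$, independent of $N$, such that for every $N$ and every complex root $\beta$ of $X^N-2$,*

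$$\langle p_i,\ell_\phi\rangle=\sum_{\kappa\in\Gamma(a,i)\cap\Delta_N(b,\phi)}\beta^{e_\kappa(a)}g_\kappa,\tag{6}$$

*where the coefficients $g_\kappa$ do not depend on $(a,i)$.*

*Proof.* Put $E_k=\beta^{a_k+b_k}$ and $z=\phi|_i$. Let $\operatorname{err}_j$ be the left-hand side minus the right-hand side of equation $\rho(j)$. Let $n_{k,\pm}$ count the ports of class $(k,\pm)$ whose copy has $o_j=1$. Then

$$M(z)=\sum_kE_k(n_{k,+}-n_{k,-})-\sum_jo_j\operatorname{err}_j.$$

By telescoping, $n_{k,+}-n_{k,-}$ is a fixed signed sum of the residuals of (C1) and (C2) for index $k$. This gives the terms for labels of the first kind, with $e_\kappa(a)=a_k$.

Only conditional equations and their negatives have $\operatorname{err}_j\ne0$. For these, $\operatorname{err}_j=\pm\beta^{a_l+b_k-2^n}(\beta^\sigma-\beta^{\sigma'})$, and

$$\beta^\sigma-\beta^{\sigma'}=\sum_h\beta^{\sigma_{<h}}\big(\beta^{2^h\sigma_h}-\beta^{2^h\sigma'_h}\big)\beta^{\sigma'_{>h}}.$$

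Here $\sigma_{<h}$ and $\sigma'_{>h}$ are the contributions of the lower and higher bits. This gives the terms of the second kind, with $e_\kappa(a)=a_l+\sigma_{<h}$. ∎

To a row $(a,i)$ associate a vector in $\mathbb Q(X)^m\times\mathbb Q(X)^{\mathcal K_0}$. Its first part is $p_i$. Its entry at $\kappa$ is $X^{e_\kappa(a)}$ if $\kappa\in\Gamma(a,i)$, and zero otherwise. Among these vectors choose a basis of their span, of size $s$, and let $B_0$ and $C_0(X)$ be the two blocks of the basis matrix. For $\Gamma\subseteq\mathcal K_0$ define

$$L_\Gamma(\beta)=\{B_0\lambda:\lambda\in\mathbb C^s,\ (C_0(\beta)\lambda)_\kappa=0\text{ for all }\kappa\notin\Gamma\}.$$

The intersection of these spaces over all roots of $X^N-2$ is Galois invariant. It is therefore the complexification of a rational subspace $L_\Gamma^N\subseteq\mathbb R^m$. These subspaces grow with $\Gamma$. Applying (6) to the basis rows gives

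$$\ell_\phi\perp L^N_\Gamma\quad\text{whenever }\Gamma\cap\Delta_N(b,\phi)=\emptyset.\tag{7}$$

Fix a nonzero $s\times s$ minor of the basis matrix. Its degree is at most $s2^{n+2}$, so it is divisible by the irreducible polynomial $X^N-2$ for at most $8s$ values $N\in\mathcal N$. Call these values *exceptional*. For any other $N$, the basis keeps rank $s$ at every root and so still spans all the row vectors. Hence

$$p_i\in L^N_{\Gamma(a,i)}\quad\text{for all }(a,i)\text{ and all nonexceptional }N.\tag{8}$$

### 4.2 A Well-Conditioned Description

Write $\beta_{N,k}=2^{1/N}\exp(2\pi\sqrt{-1}\,k/N)$. A *root function* maps $N\in\mathcal N$ to the real or imaginary part of $\pm\beta_{N,k}^{\,e}$, for fixed integers $0\le k<2^{3n}$ and $0\le e<2^{n+2}$.

**Lemma 8.** *There are a moderate $H\ge1$, a 0/1 matrix $B$ and real matrices $C(N)$, all of polynomial dimensions, with the following properties. Each entry of $C(N)$ is a root function or a moderate integer constant. The rows of $C(N)$ carry fixed labels from $\mathcal K_0\cup\{*\}$. For every $N$ and $\Gamma\subseteq\mathcal K_0$, if $C_\Gamma$ consists of the rows of $C(N)$ with label outside $\Gamma$, then:*

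1. *Every $p\in L^N_\Gamma$ equals $B\lambda$ for some $\lambda$ with $C_\Gamma\lambda=0$ and $\|\lambda\|\le H\|p\|$.*
2. *Every $\lambda$ satisfies $\operatorname{dist}(B\lambda,L^N_\Gamma)\le H\|C_\Gamma\lambda\|$.*

*Moreover, a Boolean circuit of polynomial size computes the orthogonal projector onto $L_\Gamma^N$ exactly from $N$ and $\Gamma$.*

*Proof. Random roots.* Fix $N$ and $\Gamma$, and take $100m^2$ independent uniform roots $\beta_j$. Consider the complex linear system

$$p=B_0\lambda^j,\qquad(C_0(\beta_j)\lambda^j)_\kappa=0\qquad(\text{all }j,\ \kappa\notin\Gamma).\tag{9}$$

Call the tuple of roots *good* if two conditions hold. First, the solutions of (9) project onto $L_\Gamma^N\otimes\mathbb C$. Second, all nonzero singular values of the coefficient matrix, and of its submatrix for the unknowns $\lambda^j$, are at least $1/H_0$. We claim that, for a suitable moderate $H_0$, the tuple is good with probability at least $0.97$.

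Let $U$ be an intersection of some of the spaces $L_\Gamma(\beta)$. Suppose that $U\subseteq L_\Gamma(\beta)$ for more than a fraction $1-1/m$ of the roots. The same then holds for each Galois conjugate of $U$. The sum of all these conjugates is a sum of at most $m$ of them, so it lies in some $L_\Gamma(\beta)$. Being invariant, it lies in all of them, and $U=L^N_\Gamma\otimes\mathbb C$.

Thus each new root lowers the dimension with probability at least $1/m$ until the full intersection is reached. By Markov's inequality, the first condition fails with probability at most $0.01$.

For either of the two matrices, fix a nonzero minor of maximal order on each Galois orbit of tuples. It is an algebraic integer whose conjugates have modulus at most $2^\theta$, for a polynomial $\theta$. Its norm is a nonzero integer, so the average of its log-modulus over the orbit is nonnegative. By Markov's inequality, its modulus is below $2^{-99\theta}$ with probability at most $0.01$. The product of the nonzero singular values is at least this modulus, and each of them is moderate. The claim follows.

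*Amplification.* Choose $J$ tuples of independent uniform integers $k<2^{3n}$. For each $N$ they give $J$ independent, nearly uniform tuples of roots $\beta_{N,k}$, each good with probability at least $0.9$. By the Chernoff and union bounds, for a polynomial even $J$ there is one choice such that, for every $N$ and $\Gamma$, at most $J/4$ tuples are bad.

We combine the tuples by interpolation, as in the threshold scheme of Shamir [1979]. For $g\in[J]$, take a copy of (9) for the $g$th tuple, with a real vector $p_g$ in place of $p$ and with the rows for all $\kappa\in\mathcal K_0$. These rows get label $\kappa$. The rows $p_g-B_0\lambda^{g,j}$ get label $*$, as do the additional rows $\sum_gg^hp_g$ for $1\le h\le J/2$. Splitting into real and imaginary parts gives $C(N)$. Set $B\lambda=\sum_gp_g$.

For the first assertion, choose $J/2+1$ good tuples. On them put $p_g=c_gp$, where the $c_g$ are the Lagrange coefficients for evaluation at zero, and take least-norm solutions of (9). Set all other unknowns to zero.

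For the second, let $\psi(X)=\prod_{g\text{ bad}}(1-X/g)$. Then $B\lambda$ differs from $\sum_g\psi(g)p_g$ by at most a moderate multiple of $\|C_\Gamma\lambda\|$. Only good tuples occur in this sum, and they satisfy $\operatorname{dist}(p_g,L^N_\Gamma)\le H_0\|C_\Gamma\lambda\|$.

*The projector.* Apply Cramer's rule to (9) for a good tuple. It gives a basis matrix $Y$ of $L_\Gamma^N\otimes\mathbb C$ whose entries are algebraic integers with moderate conjugates. The projector $\Pi=Y(Y^\top Y)^{-1}Y^\top$ is rational. The reduced denominator of each entry divides $\det(Y^\top Y)$ in the ring of algebraic integers. It is therefore moderate, since every nonzero algebraic integer has a conjugate of modulus at least one.

Given a rational $\varepsilon>0$, compute a rational $\tilde C$ with $\|\tilde C-C_\Gamma\|\le\varepsilon$. Then compute the symmetric rational matrix $Q$ with

$$p^\top Qp=\min_\lambda\big(\|B\lambda-p\|^2+\|\tilde C\lambda\|^2+\varepsilon^2\|\lambda\|^2\big).$$

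The two assertions give $p^\top Qp\le2\varepsilon^2H^2\|p\|^2$ on $L_\Gamma^N$, and $\operatorname{dist}(p,L_\Gamma^N)\le3H(p^\top Qp)^{1/2}$ everywhere.

Put $\tilde\Pi=\varepsilon(\varepsilon I+Q)^{-1}$. Then $(I-\tilde\Pi)^2\preceq Q/\varepsilon$ and $\tilde\Pi Q\tilde\Pi\preceq\varepsilon I$, so

$$\|\tilde\Pi-\Pi\|\le\|(I-\tilde\Pi)\Pi\|+\|(I-\Pi)\tilde\Pi\|\le5H\sqrt\varepsilon.$$

For a suitable moderate $1/\varepsilon$, continued fractions recover $\Pi$ from $\tilde\Pi$. All of this takes polynomial time once the integers defining $B$ and $C$ are hard-wired. ∎

## 5 SOCP Extended Formulations

### 5.1 The Basics

Small SOCP formulations are preserved under affine images and preimages, and under products and intersections of polynomially many sets. They are also preserved under taking the convex hull of polynomially many bounded sets, by the homogenization of Balas [1998].

For a circuit of NAND gates with $g$ wires, inputs included, the *gate polytope* $G\subseteq[0,1]^g$ imposes

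$$\xi_c\ge1-\xi_a,\qquad\xi_c\ge1-\xi_b,\qquad\xi_c\le2-\xi_a-\xi_b$$

for each gate $c=\operatorname{NAND}(a,b)$. Its 0/1 points are the correct computations. If $\xi\in G$ and $\xi^\circ$ is a correct computation, induction over the gates gives

$$\|\xi-\xi^\circ\|_\infty\le2^g\max_{a\text{ input}}|\xi_a-\xi^\circ_a|.\tag{10}$$

Hrubeš [2020] relates circuits to nonnegative rank through relaxations of this kind.

### 5.2 Multiplying by a Root of Two

The next lemma is the only place where second-order cones are needed. Let $\nu(N)\in\{0,1\}^{n-1}$ be the bits of $N$ below its leading bit.

**Lemma 9.** *For every root function $f$ there are a moderate $H$ and a convex set $Z_f\subseteq[0,1]^{n-1}\times\mathbb R^2$ with a small SOCP formulation such that, for all $N$:*

1. *$(\nu(N),s,f(N)s)\in Z_f$ whenever $|s|\le1$.*
2. *$|s'-f(N)s|\le H\|\nu-\nu(N)\|$ for all $(\nu,s,s')\in Z_f$.*

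*Proof.* Write a square polynomial system for $\beta=\beta_{N,k}$ and $\beta^e$ by repeated squaring. It contains the equations

$$t_{h+1}=t_h^2,\qquad\pi_0=1,\qquad\pi_{h+1}=\pi_h(1-\nu_h+\nu_ht_h),\qquad\pi_n=2,$$

with $\nu_{n-1}=1$, and a similar chain of partial products for the fixed exponent $e$. At the solution with $t_0=\beta$, all unknowns are bounded and the Jacobian determinant is $\pm N\beta^{N-1}$.

Passing to real and imaginary parts, we get a system $\mathcal Q(\nu,\tau)=0$ that is quadratic in $\tau$. At its solution $\tau(N)$, the Jacobian has a moderate inverse. Up to sign, $f$ is a coordinate of $\tau$.

Let $\eta>0$, with $1/\eta$ moderate, be chosen below. Take a polynomial-size circuit computing from $\nu(N)$ a dyadic vector $\tilde\tau(N)$ such that $\delta(N)=\tau(N)-\tilde\tau(N)$ has norm at most $\eta$. We may assume that $\tilde\tau$ is a linear function of the vector $\xi(N)$ of wire values. Put $D(N,N')=\|\xi(N)-\xi(N')\|_1$.

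Call an $\mathcal N\times\mathcal N$ matrix *conic* if it is a sum of polynomially many terms of the forms

$$u(N)v(N')\qquad\text{and}\qquad u(N)v(N')\,(h(N)-h(N'))^2,$$

with $u,v\ge0$ and $h$ real. Each such term factors through $\mathbb S^2_+$. Call a matrix $Y$ *tame* if both $\Lambda D\pm Y$ are conic for some moderate $\Lambda$.

The matrices $\xi_j(N)-\xi_j(N')$ are tame, and so are sums of polynomially many tame matrices. Tameness is also preserved under entrywise multiplication by $u(N)v(N')$ with $u,v$ moderate. Indeed, for $|u|,|v|\le1$,

$$\Lambda D+uvY=\tfrac{1+uv}2(\Lambda D+Y)+\tfrac{1-uv}2(\Lambda D-Y),$$

and $1+uv=\frac12(1+u)(1+v)+\frac12(1-u)(1-v)$.

We show that the coordinates of $X=\delta(N')-\delta(N)$ are tame. The expression $\mathcal Q(\nu(N),\tilde\tau(N)+\delta(N'))$ is a polynomial of degree at most three in $\xi(N)$ and $\delta(N')$. It vanishes when $\xi(N)$ is replaced by $\xi(N')$. By telescoping, its coordinates are tame.

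This expression also equals $\mathcal Q(\nu(N),\tau(N)+X)$. Multiplying by the inverse Jacobian, we find that the coordinates of

$$Y=X+\mathcal B_N(X,X)$$

are tame. The coefficients of the quadratic map $\mathcal B_N$ have a moderate bound independent of $\eta$. Each coordinate of $X$ is a sum of two bounded rank-one matrices, so $X^\top Y$ is tame as well. Now

$$\pm X_j=\big(\pm Y_j-\Lambda'X^\top Y\big)+\Lambda'\Big(\|X\|^2+X^\top\mathcal B_N(X,X)\mp\mathcal B_N(X,X)_j/\Lambda'\Big).$$

The first bracket is tame. Choose $1/\eta$ and $\Lambda'$ moderate but large enough. The second bracket is then an average of polynomially many matrices $\|X\|^2+u(N)v(N')X_kX_l$ with $|u|,|v|\le1$. These are conic, because

$$X_k^2+X_l^2+2uvX_kX_l=\tfrac{1+uv}2(X_k+X_l)^2+\tfrac{1-uv}2(X_k-X_l)^2.$$

So each $X_j$ is tame, and hence $f(N)-f(N')$ is tame.

For a suitable moderate $\Lambda$, consider the functions

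$$\Lambda\|\xi-\xi(N')\|_1\pm(s'-f(N')s),$$

which are affine for $\xi$ in the cube. Their values at the points $(\xi(N),s,f(N)s)$ with $s=\pm1$ form four conic blocks. The whole matrix of values thus has a factorization $\langle U_{N,s},V_{N',\pm}\rangle$ over polynomially many copies of $\mathbb S^2_+$.

Require that $\xi$ lie in the gate polytope and that the functions above equal $\langle U,V_{N',\pm}\rangle$ for one $U$ in this product cone. Let $Z_f$ be the projection onto the input wires and $(s,s')$. The first assertion follows by convexity, and the second from (10). ∎

We now merge all $N$ into one family. Let $\mathcal K$ consist of $\mathcal K_0$ and two *literals* $(h,0),(h,1)$ for each of the $n-1$ bit positions. For $\Gamma\subseteq\mathcal K$ put

$$L_\Gamma=\begin{cases}0&\text{if some position has no literal in }\Gamma,\\ L^N_{\Gamma\cap\mathcal K_0}&\text{if the literals in }\Gamma\text{ are exactly those of }\nu(N),\\ \mathbb R^m&\text{otherwise.}\end{cases}$$

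This family grows with $\Gamma$. Write $y[\Gamma]=\max_{\kappa\notin\Gamma}y_\kappa$, with $y[\mathcal K]=0$.

**Lemma 10.** *There are a moderate $H$ and a convex set $S\subseteq[0,1]^{\mathcal K}\times\mathbb R^m$ with a small SOCP formulation such that, for all $\Gamma$:*

1. *$(\mathbf 1_\Gamma,p)\in S$ whenever $p\in L_\Gamma$ and $0<\|p\|\le1/H$.*
2. *$\operatorname{dist}(p,L_\Gamma)\le H\,y[\Gamma]$ for all $(y,p)\in S$.*

*Proof.* We use auxiliary variables $\nu\in[0,1]^{n-1}$, a vector $\lambda$ with $\|\lambda\|_\infty\le1$, and a variable $s_{\rho c}$ for each entry of $C$. If the entry is a constant, let $s_{\rho c}$ be that constant times $\lambda_c$. If it is a root function $f$, require $(\nu,\lambda_c,s_{\rho c})\in Z_f$. With $y_*=0$, impose

$$\nu_h\le y_{h,1},\quad1-\nu_h\le y_{h,0},\quad\Big|\sum_cs_{\rho c}\Big|\le y_{\operatorname{label}(\rho)},\quad\|p-B\lambda\|_\infty\le\sum_h\min(y_{h,0},y_{h,1}).$$

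If the literals in $\Gamma$ are exactly those of $\nu(N)$, the first assertion follows from Lemma 8. Also $\|\nu-\nu(N)\|_\infty\le y[\Gamma]$. By Lemma 9, both $\|C_\Gamma\lambda\|$ and $\|p-B\lambda\|$ are then at most moderate multiples of $y[\Gamma]$, and Lemma 8 gives the second assertion.

If some position has no literal, the first assertion is vacuous. The second holds because $y[\Gamma]\ge1/2$ and $p$ is moderate.

In the remaining case the second assertion is trivial. For the first, take $\lambda=0$ and any $N$ whose literals lie in $\Gamma$. ∎

### 5.3 From Subspaces to a 0/1 Polytope

**Proposition 11.** *There are a 0/1 polytope $P$ in polynomially many variables $(y,x)$, with $y\in\mathbb R^{\mathcal K}$, and a linear map $A$ such that:*

1. *$P$ has a small SOCP formulation.*
2. *Every vertex $(\mathbf 1_\Gamma,x)$ of $P$ satisfies $Ax\in L_\Gamma$.*
3. *For every $\Gamma$ and $p\in L_\Gamma$ with $\|p\|_1\le1$, some $(\mathbf 1_\Gamma,x)\in P$ has $Ax=p$.*

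Put $K=|\mathcal K|$ and $\eta=1/(4K)$. The vector $x$ will be a concatenation of *registers*. For each $j\in[m]$ and $0\le h<h_0$, a register has $16K$ coordinates of weight $2^he_j$ and $16K$ coordinates of weight $-2^he_j$. Here $e_j$ is the $j$th unit vector and $h_0$ is polynomial. The *value* $Ax$ is the weighted sum of all coordinates. A constant register has value zero, and complementing a register negates its value.

For polynomially many registers, the convex hull of the 0/1 vectors of value zero has a small linear formulation. Indeed, for each $j$ one can read the coordinates in order of increasing $h$ and remember only a polynomially bounded carry. The hull is then a product of projections of path polytopes of acyclic graphs.

**Lemma 12.** *Let $x$ have entries in $[0,1]$ and value zero. If one register has all its entries in $[\eta/2,1-\eta/2]$, then $x$ is a convex combination of 0/1 vectors of value zero.*

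*Proof.* We round $x$ randomly, preserving its expectation, and treat each $j$ separately. We use the fact that a unit cube cut by integer bounds on one signed sum of coordinates is an integral polytope.

Let $c_h$ be the signed sum of the coordinates of weight $\pm2^he_j$. Since $\sum_h2^hc_h=0$, we can write $c_h=2\gamma_{h+1}-\gamma_h$ with $\gamma_0=\gamma_{h_0}=0$. Round each $\gamma_h$ to an adjacent integer without bias. This gives integers $c'_h$ with $\mathbb Ec'_h=c_h$, $|c_h'-c_h|\le3$ and $\sum_h2^hc'_h=0$.

For each $h$, round the coordinates outside the special register without bias, changing their signed sum by at most one. Next shift the $32K$ coordinates of the special register equally, according to their signs, so that the total signed sum is $c_h'$. Each shift has mean zero and size at most $4/(32K)=\eta/2$. The signed sum of these coordinates is now an integer, and we round them without bias while preserving it. ∎

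*Proof of Proposition 11.* We define $P$ through a circuit and then relax the circuit. Points over larger sets $\Gamma$ will carry much larger values, which lets them absorb the errors of the relaxation.

*The polytope.* Let $\Pi_\Gamma$ be the orthogonal projector onto $L_\Gamma$. By Lemma 8, a circuit with polynomially many wires, say $g$, computes from $\mathbf 1_\Gamma$ an integer matrix $W_\Gamma=d_\Gamma\Pi_\Gamma$ with $d_\Gamma\ge1$. Let $\xi(\Gamma)$ be its computation and $G$ its gate polytope. We write $y$ for the input part of $\xi\in G$.

Represent each output entry as a difference of two binary numbers, so that $W_\Gamma=W(\xi(\Gamma))$ for a linear map $W$. Enlarge the $H$ of Lemma 10 to a moderate power of two that is at least $4K^22^g$, at least $2Km$, and at least $\|W(\xi)e_j\|$ for all $j$ and $\xi\in[0,1]^g$. Put $\Lambda=H^6$.

Divide $x$ into *zones* $(k,\kappa)$, with *level* $k\in\{0,\dots,K\}$ and $\kappa\in\mathcal K$. A zone consists of one *data register* and one *flag register* for each wire. Let $R_k$ be the convex hull of the 0/1 vectors of value zero on the zones of level below $k$.

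A *type* is a tuple $\tau=(k,\kappa,j,\sigma)$ with $j\in[m]$ and $\sigma=\pm1$. It defines a linear map $\xi\mapsto x^\tau(\xi)$ to the zones of level at least $k$:

- The data register of zone $(k,\kappa)$ has value $\sigma\Lambda^kW(\xi)e_j$. We achieve this by copying output wires to coordinates of the appropriate weights and setting the other coordinates to zero. A polynomial $h_0$ suffices.
- Each flag register of zone $(k,\kappa)$ is constant, equal to its wire.
- Every other zone $(k',\kappa')$ with $k'\ge k$ is constant, equal to $y_{\kappa'}$.

A *point of type $\tau$* is a 0/1 point $(\mathbf 1_\Gamma,x',x^\tau(\xi(\Gamma)))$, where $|\Gamma|=k$ and $x'$ is a vertex of $R_k$. Let $P$ be the convex hull of the points of all types and of $P_0=[0,1]^{\mathcal K}\times R_{K+1}$.

The second assertion is clear. The third follows from $(\mathbf 1_\Gamma,0)\in P_0$ and the identity

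$$p=\sum_j\frac{p_j}{d_\Gamma}W_\Gamma e_j\qquad(p\in L_\Gamma).\tag{11}$$

For the first assertion, consider the bounded sets

$$Q_\tau=\Big\{(y,x',x^\tau(\xi)):\ x'\in R_k,\ \xi\in G,\ \sum_{\kappa'} y_{\kappa'}=k,\ \big(y,H^{-2}W(\xi)e_j\big)\in S\Big\}.$$

Each has a small SOCP formulation, and every point of type $\tau$ lies in $Q_\tau$ or in $P_0$. It remains to prove $Q_\tau\subseteq P$, since then $P=\operatorname{conv}(P_0\cup\bigcup_\tau Q_\tau)$.

Take a point of $Q_\tau$. By convexity we may assume that $x'$ is a vertex of $R_k$. We will use only that $\xi\in G$, that the inputs sum to $k$, and that $p=W(\xi)e_j$ satisfies

$$\operatorname{dist}(p,L_{\Gamma'})\le H^3y[\Gamma']\quad\text{for all }\Gamma'.\tag{12}$$

*Reduction to deep points.* Call $\xi$ *deep* if some wire has its value in $[\eta,1-\eta]$. Suppose that $\xi$ is not deep. Rounding it to the nearest 0/1 vector changes each gate inequality, and the sum of the inputs, by less than one. So the rounded vector is $\xi(\Gamma)$ for some $\Gamma$ with $|\Gamma|=k$.

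If $\xi=\xi(\Gamma)$, we are done. Otherwise extend the ray from $\xi(\Gamma)$ through $\xi$ to the point at $\ell_\infty$-distance $\eta$ from $\xi(\Gamma)$. This point is deep and its inputs sum to $k$. It lies in $G$: inequalities tight at $\xi(\Gamma)$ hold along the ray, and the others have slack at least one.

It also satisfies (12). If $\Gamma'\supseteq\Gamma$, both sides scale by the same factor. If not, the left-hand side is at most $H$ and $y[\Gamma']\ge3/4$. By convexity, we may therefore assume that $\xi$ is deep.

*Decomposing the value.* Number $\mathcal K$ so that $y_1\ge\dots\ge y_K$. Put $y_{K+1}=0$, $\Gamma_l=\{1,\dots,l\}$ and $t_l=y_l-y_{l+1}$.

Since the inputs sum to $k$, we have $\|y-\mathbf 1_{\Gamma_k}\|_\infty\le Ky_{k+1}$. By (10), deepness gives $\eta\le2^gKy_{k+1}$. So $k<K$ and

$$1/H\le y_{k+1}\le k/(k+1)\le1-1/H.\tag{13}$$

Put $q_k=0$ and $q_l=\Pi_{\Gamma_l}p$ for $l>k$. By (12) and (13), $\|p-q_l\|\le H^3y_{l+1}$ for all $l\ge k$. In particular $q_K=p$ and $\|q_l-q_{l-1}\|\le2H^3y_l$. Reading $0/0$ as zero, we obtain

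$$p=\sum_{l>k}t_lp^l,\qquad p^l=\sum_{k<l'\le l}\frac{q_{l'}-q_{l'-1}}{y_{l'}}\in L_{\Gamma_l},\qquad\|p^l\|_1\le H^4.$$

By (11), the value $\sigma\Lambda^kp$ of our point is a nonnegative combination of the values of points of types $(l,k+1,j',\pm)$ over $\Gamma_l$, for $l>k$. The total weight on level $l$ is $\mu_l\le\Lambda^{k-l}H^4t_l\le t_l/H^2$. Hence $\mu=\sum_l\mu_l\le H^{-2}$.

We are free to choose the zones of level below $l$ in these points. Let $\xi^\circ$ be a nearest 0/1 vector to $\xi$. Fix a wire with value in $[\eta,1-\eta]$, and call its flag register in zone $(k,\kappa)$ *special*. We choose as follows.

- On levels below $k$, use $x'$.
- On level $k$, use $x^\tau(\xi^\circ)$, but overwrite the special register with the complement of the data register of zone $(k,\kappa)$.
- On levels $k<k'<l$, make zone $(k',\kappa')$ constant, equal to $\mathbf 1_{\Gamma_l}(\kappa')$.

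Together these zones form a 0/1 vector of value zero, as required.

*The remainder.* Subtract the weighted points from our point and divide by $1-\mu$. The remainder has value zero. We check that it lies in the unit cube.

- On the special register and on the zones $(l,k+1)$ with $l>k$, our point has entries in $[1/H,1-1/H]$, and $\mu\le1/H$.
- On the other coordinates of level at most $k$, every subtracted point equals a common nearest integer to our point.
- Each remaining coordinate equals some $y_{\kappa'}$ at our point and $\mathbf 1_{\Gamma_l}(\kappa')$ at the subtracted points of level $l$. Here we use $y=\sum_lt_l\mathbf 1_{\Gamma_l}$, $\sum_lt_l\le1$ and $\mu_l\le t_l$.

Since $\mu\le\eta/2$, the special register of the remainder has entries in $[\eta/2,1-\eta/2]$. By Lemma 12 the remainder lies in $P_0$. Hence our point lies in $P$. ∎

## 6 Proof of the Separation

The last ingredient moves a real factorization to a number field.

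**Lemma 13.** *Let $p(x),\ell(y)\in\mathbb Q^m$, for $x$ and $y$ in finite sets, and suppose that $\langle p(x),\ell(y)\rangle=\sum_{q=1}^ru_q(x)v_q(y)$ over $\mathbb R$. Put $R=m+r$. Then there is such a factorization over a number field of degree at most $R^{R^2}$ in which every zero entry of $u$ and $v$ remains zero.*

*Proof.* Let $W$ be an $R\times R$ matrix whose column space is the span of the vectors $(p(x),u(x))$. For each $x$, the linear system $W\lambda=(p(x),u)$ has a solution with the prescribed zeros in $u$. For each $y$, the linear system $(\ell(y),-v)^\top W=0$ has a solution with the prescribed zeros in $v$. Any matrix $W'$ for which all these systems are solvable yields a factorization over the field generated by its entries.

Solvability is determined by which minors of the systems vanish. These minors are rational polynomials of degree at most $R$ in $R^2$ variables. Consider the variety defined by those that vanish at $W$. By the Bézout inequality [Heintz, 1983], the degrees of its irreducible components sum to at most $R^{R^2}$.

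Take a $\mathbb Q$-irreducible component containing $W$. None of the other minors vanishes identically on it. A general rational affine subspace of complementary dimension therefore meets it in a nonempty set of at most $R^{R^2}$ points, at which none of the other minors vanishes. This set is Galois invariant, so each of its points has degree at most $R^{R^2}$. Let $W'$ be one of them. ∎

*Proof of Theorem 1.* Let $P_n$ be the polytope of Proposition 11, and suppose that $\operatorname{xc}(P_n)<2^{n/4}$.

For each nonexceptional $N$ and each row $(a,i)$ with $a\in I_N$, let $\Gamma$ consist of $\Gamma(a,i)$ and the literals of $\nu(N)$. By (8), there is a point $(\mathbf 1_\Gamma,x)\in P_n$ with $Ax=p_i/t$.

For each $N'$ and each column $(b,\phi)$ with $b\in I_{N'}$, let $\Delta$ consist of $\Delta_{N'}(b,\phi)$ and the literals not belonging to $\nu(N')$. By (7), $\langle Ax,\ell_\phi\rangle$ vanishes on the face of $P_n$ where $\sum_{\kappa\in\Delta}y_\kappa=0$. So for a large enough $\Theta$, all the inequalities

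$$\Theta\sum_{\kappa\in\Delta}y_\kappa+t\langle Ax,\ell_\phi\rangle\ge0$$

are valid for $P_n$.

Their slacks at our points are $\Theta|\Gamma\cap\Delta|+\langle p_i,\ell_\phi\rangle$. By Yannakakis's theorem, this matrix is a sum of at most $\operatorname{xc}(P_n)$ nonnegative rank-one matrices. When $\Gamma\cap\Delta=\emptyset$, the slack is zero, and hence so is every summand.

Subtract the $K$ rank-one terms of $\Theta|\Gamma\cap\Delta|$. We obtain a factorization of $\langle p_i,\ell_\phi\rangle$ with $r\le\operatorname{xc}(P_n)+K$ terms, each of which vanishes whenever $\Gamma\cap\Delta=\emptyset$.

By Lemma 13, we may take this factorization over a single number field $F$ of degree at most $R^{R^2}$, where $R\le2^{n/4+1}$. Choose a valuation $v$ of $F$ above $2$ with value group $\mathbb Z$. Then $1\le v(2)\le[F:\mathbb Q]$, so $v(2)$ has at most $R^2\log_2R=O(n2^{n/2})$ prime divisors.

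The set $\mathcal N$ contains $\Omega(2^n/n)$ primes, and only polynomially many are exceptional. So some nonexceptional prime $N\in\mathcal N$ does not divide $v(2)$. Restrict the factorization to the rows and columns for this $N$. Proposition 5 gives a solution of (1) of rank $r$ over $F$. Lemma 3 then gives $r\ge2^{n/3}/(2(n+1))$, a contradiction for large $n$. ∎

*Proof of Corollary 2.* Work in the linear span of the translated polytope, of dimension $d_0$. Normalize the facet inequalities to have right-hand side one. Since the origin is the centroid, all slacks are at most $d_0+1$.

By Theorem 1 and the factorization theorem of Gouveia et al. [2013], the slack matrix is a sum of $r=n^{O(1)}$ matrices of the form $\langle U_x,V_y\rangle$ with $U_x,V_y\in\mathbb S^2_+$. By the rescaling theorem of Briët et al. [2015], we may assume that all these factors have trace at most $c=2\sqrt{2(d_0+1)}$.

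Ben-Tal and Nemirovski [2001] give a polyhedral cone containing $\mathbb S_+^2$, with a linear formulation of size $O(\log(1/\delta))$, on which $U+\delta\operatorname{tr}(U)I\succeq0$. Therefore $\langle U_x,V_y\rangle+\delta\operatorname{tr}U_x\operatorname{tr}V_y$ has nonnegative rank $O(\log(1/\delta))$. The matrix

$$c^2-\operatorname{tr}U_x\operatorname{tr}V_y=c(c-\operatorname{tr}U_x)+\operatorname{tr}U_x\,(c-\operatorname{tr}V_y)$$

has nonnegative rank at most two.

Taking $\delta=\varepsilon/(rc^2)$, we find that the slack matrix shifted by $\varepsilon$ has nonnegative rank $n^{O(1)}\log(2/\varepsilon)$. This is the slack matrix of the pair $P_n,(1+\varepsilon)P_n$. The factorization theorem for pairs [Braun et al., 2012, Lemma 2] now yields $Q$. ∎

## 7 Open Questions

**Question 14.** *Is there a superpolynomial gap between SOCP and linear extension complexity for a classical polytope of combinatorial optimization?*

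**Question 15.** *Does Theorem 1 hold with an SOCP whose coefficients are rational and of polynomial encoding length? Our formulation uses real coefficients.*

**Question 16.** *How large can the extension complexity of a 0/1 polytope with an SOCP formulation of size $s$ be? We obtain $2^{s^c}$ for a small constant $c>0$.*
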